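# The number of impulses needed in discrete time risk-averse impulse control with delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many impulses an $\varepsilon$-optimal strategy needs, in the worst case, in discrete time infinite-horizon impulse control with additive impulses, execution delay $\Delta$ and discount rate $\theta$. Payoffs are scaled so that the total running payoff lies in $[0,1]$, and each impulse costs at least $c$. For exponential utility with risk aversion $\lambda>0$, and for $0<c\le 1/2$, $\theta\Delta\le1$ and $\varepsilon\le1/55$, this number is, up to universal constant factors,
$$\int_\varepsilon^1\min\Big\{\frac1{\theta\Delta},\frac{1+\lambda x}{c}\Big\}\frac{dx}{x}.$$
The upper bound holds for every smooth increasing utility with absolute risk aversion at most $\lambda$. Additivity is essential for the linear dependence on $\lambda$. When the running payoff may depend on the dates of past impulses, we compute the worst-case loss exactly, and for $\varepsilon<1-c$ and vanishing $\theta\Delta$ the number of impulses grows like $e^{\lambda(1-c-\varepsilon)}$. We also find the exact worst-case loss in the risk-neutral problem, subsidies included.

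**Contents.** 1. Introduction. 2. The model. 3. The risk-neutral impulse control problem. 4. The risk-averse impulse control problem. 5. Impulses that cannot be made up. Conclusion.

## 1. Introduction

In impulse control, a decision maker acts on a system through isolated interventions, such as orders, trades or repairs. On an infinite horizon an optimal strategy may intervene infinitely often, so one asks what is lost when only $n$ interventions are allowed. This loss is also the error after $n$ steps of the iterated optimal stopping scheme, by which such problems are usually solved.

The scheme goes back to Bensoussan and Lions [BL]. Hanouzet and Joly [HJ] showed by a concavity argument that it converges geometrically when every impulse has a positive cost. Reisinger and Zhang [RZ1, Theorem 3.4], [RZ2, Proposition 4.1] extended this estimate to monotone systems and hybrid control problems. Their ratio is of the form $1-\mu$, with $\mu$ of the order of the cost divided by the range of the value function. These estimates concern expected payoffs.

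Execution delays were studied by Bruder and Pham [BP] in a Markovian setting. For non-Markovian dynamics and exponential utility, optimal strategies were constructed by Hdhiri and Karouf [HK], by Djehiche, Hamadène, Hdhiri and Zaatra [DHHZ], and by Hamadène and Hdhiri [HH]. Jelito, Pitera and Stettner [JPS, Proposition 4.3] proved that finitely many impulses approximate a finite-horizon risk-averse problem, without giving a rate.

Our starting point is the discrete time model of Djehiche and Hamadène [DH]. They construct optimal strategies for risk-neutral and exponential utilities. In the risk-neutral case they also obtain bounded $\varepsilon$-optimal strategies. Their argument uses only the spacing imposed by the delay, and it gives about $(\theta\Delta)^{-1}\log(1/\varepsilon)$ impulses. This number blows up as $\theta\Delta\to0$. We know of no earlier estimate that describes how a positive cost, the delay and risk aversion together determine the number of impulses.

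In this paper, we find how far the bound of [DH] can be improved. With the scaling of the abstract, put $q=e^{-\theta\Delta}$.

* For a risk-neutral controller and $0<c<1$, the worst-case loss from allowing $n$ impulses is exactly $(1-c)q\min\{q,1-c\}^n$. If $c\le1-q$, which includes subsidies, the rate $q^n$ cannot be improved for any risk parameter (Theorem 3.3).
* For risk aversion $\lambda$, and for $0<c\le1/2$, $\theta\Delta\le1$ and $\varepsilon\le1/55$, the worst-case number of impulses has the order of the integral in the abstract (Theorem 4.5, our main result). When $\theta\Delta\le c$, it is of order $(\lambda+\log(1/\varepsilon))/c$ for $\lambda\le c/(\theta\Delta)$. Thus the Hanouzet–Joly count $c^{-1}\log(1/\varepsilon)$ fails under risk aversion. For $\lambda\ge c/(\theta\Delta\varepsilon)$ the bound of [DH] has the right order, despite the cost.
* If the running payoff may depend on the dates of past impulses, the worst-case loss has an exact product form. For $\varepsilon<1-c$ and vanishing $\theta\Delta$, the number of impulses is then exponential in $\lambda$ (Theorem 5.1 and Corollary 5.2).

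The last result shows that no argument valid for general impulse dynamics can give the second. Our proof uses a feature of the model of [DH]: impulses add up and do not affect the noise, so an order can be postponed and replayed later. The delay limits the speed of the replay, and we overcome this by randomizing between replaying and waiting.

Some of the tools are classical. The mixtures in Sections 3 and 5 are pathwise versions of the argument of [HJ], and the risk-neutral upper bound is essentially theirs. That discounting shrinks the effective risk aversion, here from $\lambda$ to $\lambda x$, goes back to Jaquette [J]. Tilting by marginal utility is standard. Randomizing against a fixed input, and choosing an input against a fixed strategy, are ideas from online computation [BE].

Section 2 fixes the model. Sections 3 and 4 treat the risk-neutral and the risk-averse controller. Section 5 removes additivity.

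## 2. The model

Fix $\theta>0$ and an integer $\Delta\ge1$, and write
$$\gamma=e^{-\theta},\qquad a=\theta\Delta,\qquad q=e^{-a}.$$
A *model* consists of a filtered probability space $(\Omega,\mathcal F,(\mathcal F_k)_{k\ge0},\mathbb P)$, an adapted $\mathbb R^d$-valued process $X$, a finite set $\mathbb U\subset\mathbb R^d$, a Borel function $g$ on $\mathbb R^d$ and a function $\Psi$ on $\mathbb U$.

A strategy is a sequence of orders $\delta=(\tau_p,\zeta_p)_{p\ge0}$ such that

(a) $\tau_p$ is a stopping time, possibly infinite, and $\tau_{p+1}\ge\tau_p+\Delta$;

(b) $\zeta_p$ is $\mathbb U$-valued and $\mathcal F_{\tau_p}$-measurable.

An order placed at $\tau_p$ is executed at $\tau_p+\Delta$. The set of strategies is $\mathcal A$, and $\mathcal A_n$ is the subset where $\tau_n=\infty$. Put
$$X^\delta_k=X_k+\sum_{p\ge0}\zeta_p1_{\{\tau_p+\Delta\le k\}},\qquad x_p=\gamma^{\tau_p+\Delta}\le q^{p+1}.$$
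The payoff and its certainty equivalent are
$$C(\delta)=\sum_{k\ge0}\gamma^kg(X_k^\delta)-\sum_{p\ge0}x_p\Psi(\zeta_p),\qquad \Gamma_\rho(\delta)=\frac1\rho\log\mathbb E\,e^{\rho C(\delta)},$$
with $\Gamma_0(\delta)=\mathbb E\,C(\delta)$. Costs are discounted from the execution time, as in the proofs of [DH]. We assume
$$0\le g\le1-\gamma,\qquad \Psi\ge c,\tag{2.1}$$
where $c<1$, and we write $b=1-c$. A negative $c$ allows subsidies.

**Remark 2.1.** The condition on $g$ is a normalization. For a bounded nonconstant $g$, subtract $\inf g$ and divide all payoffs by $M=(\sup g-\inf g)/(1-\gamma)$. This replaces $\rho$ by $\rho M$, $\varepsilon$ by $\varepsilon/M$ and $\Psi$ by $\Psi/M$.

For fixed $(\theta,\Delta,c)$, define the worst-case loss and the worst-case number of impulses by
$$\mathcal L_n(\rho)=\sup_{\text{models}}\Big(\sup_{\mathcal A}\Gamma_\rho-\sup_{\mathcal A_n}\Gamma_\rho\Big),\qquad N(\varepsilon,\lambda)=\min\{n:\mathcal L_n(-\lambda)\le\varepsilon\},$$
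where the supremum is over models satisfying (2.1).

Let $\delta^k\in\mathcal A_k$ keep the first $k$ orders of $\delta$. The two controlled processes agree before $\tau_k+\Delta$, and the running payoff from that time on lies in $[0,x_k]$. Hence, pathwise,
$$C(\delta)-C(\delta^k)\le x_k-c\sum_{p\ge k}x_p.\tag{2.2}$$

The lower bounds in Sections 3 and 4 use *inventory models*. Unit demands arrive at dates $\Delta\le d_0<d_1<\cdots$, at least $\Delta$ apart, and $D_k$ counts the demands up to time $k$. We take
$$X=-D,\quad \mathbb U=\{1\},\quad\Psi=c,\quad g=(1-\gamma)1_{[0,\infty)},\quad \mathcal F_k=\sigma(D_l,\ l\le k+\Delta).$$
So the controller earns whenever there is no backlog. We denote by $\delta^\circ$ the strategy that orders at the times $d_j-\Delta$. It never has a backlog.

## 3. The risk-neutral impulse control problem

### 3.1. Mixing truncated strategies

**Proposition 3.1.** *If $0<c<1$ and $\rho\ge0$, then $\mathcal L_n(\rho)\le qb^{n+1}$.*

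*Proof.* Let $w_0=b^n$ and $w_k=cb^{n-k}$ for $1\le k\le n$. Then $w_0+\dots+w_p=b^{n-p}$, so these weights sum to $1$. By (2.2), for every $\delta$,
$$\sum_{k=0}^nw_k\big(C(\delta)-C(\delta^k)\big)\le\sum_{p=0}^nx_p\,(w_p-cb^{n-p})=b^{n+1}x_0\le qb^{n+1}.$$
For $\rho=0$, take expectations. For $\rho>0$, convexity gives $\sum_kw_ke^{\rho C(\delta^k)}\ge e^{\rho(C(\delta)-qb^{n+1})}$ before we take expectations. In both cases some $k\le n$ satisfies $\Gamma_\rho(\delta^k)\ge\Gamma_\rho(\delta)-qb^{n+1}$. ∎

### 3.2. Extremal models

**Proposition 3.2.** *Let $0<c<1$.*

*(a) If $h\ge\Delta$ is an integer with $\gamma^h\le b$, then $\mathcal L_n(\rho)\ge bq\gamma^{nh}$ for every $\rho$.*

*(b) If $q>b$, then $\mathcal L_n(0)\ge qb^{n+1}$.*

*Proof.* Take an inventory model with $n+1$ demands, $d_0=\Delta$ and $d_{n+1}=\infty$. For $\delta\in\mathcal A_{n+1}$, put $\sigma_j=\tau_j+\Delta$. Splitting time at the demand dates gives
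$$C(\delta)=1-q+\sum_{j=0}^nG_j,\qquad G_j=\big(\gamma^{\sigma_j\vee d_j}-\gamma^{d_{j+1}}\big)^+-c\gamma^{\sigma_j}.$$
For $\delta^\circ$ the terms are $G_j^\circ=b\gamma^{d_j}-\gamma^{d_{j+1}}$. For $\delta\in\mathcal A_n$ we have $G_n=0$.

(a) Let $d_j=\Delta+jh$ for $j\le n$, so that $G^\circ_j\ge0$. If $\sigma_j\le d_{j+1}$, then $G_j\le b\gamma^{\sigma_j\vee d_j}-\gamma^{d_{j+1}}\le G^\circ_j$. Otherwise $G_j\le0\le G_j^\circ$. Thus every $\delta\in\mathcal A_n$ loses at least $G_n^\circ=bq\gamma^{nh}$.

(b) Choose $h\ge\Delta$ with $\gamma^{h+1}\le b<\gamma^h$. Let the gaps $d_{j+1}-d_j$, $j<n$, be independent, with values in $\{h,h+1\}$ and $\mathbb E\gamma^{d_{j+1}-d_j}=b$. Then $\mathbb E[G_j^\circ\mid\mathcal F_{d_j-\Delta}]=0$ for $j<n$.

The event $\{\sigma_j\le d_j\}$ belongs to $\mathcal F_{d_j-\Delta}$, and on it $G_j\le G_j^\circ$. On its complement $d_{j+1}-\sigma_j\le h$, so $G_j\le\gamma^{\sigma_j}(1-\gamma^h-c)\le0$. Hence $\mathbb EG_j\le0=\mathbb EG^\circ_j$ for $j<n$. Every $\delta\in\mathcal A_n$ therefore loses at least $\mathbb EG_n^\circ=qb^{n+1}$. ∎

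We can now state the main result of this section.

**Theorem 3.3.** *Let $n\ge0$.*

*(a) If $0<c<1$, then $\mathcal L_n(0)=bq\min\{q,b\}^n$, and $\mathcal L_n(\rho)\le\mathcal L_n(0)$ for $\rho>0$.*

*(b) If $0<c\le1-q$, then $\mathcal L_n(\rho)=bq^{n+1}$ for every $\rho\in\mathbb R$.*

*(c) If $c\le0$, then $\mathcal L_n(\rho)=q^{n+1}\big(1+|c|/(1-q)\big)$ for every $\rho\in\mathbb R$.*

*Proof.* For $c>0$, (2.2) gives $C(\delta)-C(\delta^n)\le bq^{n+1}$. Together with Proposition 3.2(a) for $h=\Delta$, this proves (b). Propositions 3.1 and 3.2(b) then give (a).

In (c), the upper bound is (2.2). For the lower bound, take $d_j=(j+1)\Delta$ for all $j\ge0$. Then $C(\delta^\circ)=1+|c|\sum_{j\ge1}q^j$, whereas $C(\delta)\le1-q^{n+1}+|c|\sum_{j=1}^nq^j$ on $\mathcal A_n$. ∎

In particular, the factor $1/\theta$, which is absent from the formula for $n_\varepsilon$ printed in [DH, Section 3.3], cannot be omitted.

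## 4. The risk-averse impulse control problem

Throughout this section,
$$\lambda>0,\qquad0<c\le\tfrac12,\qquad a\le1,\qquad0<\varepsilon\le\tfrac1{55}.\tag{4.1}$$
We put
$$f(x)=\min\Big\{\frac1a,\frac{1+\lambda x}c\Big\},\qquad H=\int_\varepsilon^1f(x)\frac{dx}x.$$
Since $f\ge1$, we have $H\ge4$.

### 4.1. Optimal strategies and a change of measure

Let $\mathcal U_\lambda$ be the set of $u\in C^2(\mathbb R)$ with $u'>0$ and $-u''/u'\le\lambda$. It contains $u(z)=-e^{-\lambda z}$. For $u\in\mathcal U_\lambda$, the function $u'(z)e^{\lambda z}$ is nondecreasing. Integrating $u'$ between $z-y$ and $z$ gives
$$u(z-y)\ge u(z)-u'(z)\frac{e^{\lambda y}-1}\lambda,\qquad y,z\in\mathbb R.\tag{4.2}$$

**Proposition 4.1.** *Let $u\in\mathcal U_\lambda$. Some $\delta^*\in\mathcal A$ maximizes $\mathbb E\,u(C(\delta))$. If $\mathbb Q$ is the probability measure with density proportional to $u'(C(\delta^*))$, then*
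$$\mathbb E_{\mathbb Q}\,e^{\lambda(C(\delta^*)-C(\delta))}\ge1\qquad\text{for every }\delta\in\mathcal A.\tag{4.3}$$

*Proof.* Existence follows by standard dynamic programming. View a strategy as an adapted sequence of decisions in the finite set $\mathbb U\cup\{\text{wait}\}$. For a feasible string $\alpha$ of $k$ decisions, let $W_k(\alpha)$ be the essential supremum of $\mathbb E[u(C(\delta))\mid\mathcal F_k]$ over strategies that begin with $\alpha$. These strategies can be pasted on $\mathcal F_k$-events, so the family is directed upward and
$$W_k(\alpha)=\max_\beta\mathbb E[W_{k+1}(\alpha\beta)\mid\mathcal F_k],$$
where $\beta$ runs over the feasible next decisions.

Let $\delta^*$ choose the first maximizer at each step. Along $\delta^*$, the process $W_k$ is a bounded martingale. Strategies that share their first $k$ decisions have payoffs within $O(\gamma^k)$ of each other, uniformly. Hence $\mathbb E\,u(C(\delta^*))=\lim_k\mathbb EW_k=\mathbb EW_0$, and $\delta^*$ is optimal.

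For (4.3), apply (4.2) with $z=C(\delta^*)$ and $y=C(\delta^*)-C(\delta)$, take expectations, and use optimality. ∎

### 4.2. Postponing and replaying orders

Let $\delta^*=(\tau_p,\zeta_p)_{p\ge0}$ and $\mathbb Q$ be as in Proposition 4.1, and put $K=\lceil2/c\rceil\le5/(2c)$. The key step is that, under $\mathbb Q$, an optimal strategy is unlikely to place $K$ orders in quick succession.

**Proposition 4.2.** *Let $p,t\ge0$ be such that $A=\{\tau_p=t\}$ has positive probability, and put $x=\gamma^{t+\Delta}$. Let $w\ge2K-1$ be an integer such that $\eta=wa$ satisfies $\eta(1+\lambda x)\le1/10$. Then*
$$\mathbb Q(\tau_{p+K-1}<t+w\Delta\mid A)\le\tfrac13.$$

*Proof.* Put $h=w\Delta$ and $B=A\cap\{\tau_{p+K-1}<t+h\}$. For $j\ge1$, call $[t+(j-1)h,t+jh)$ round $j$, and let $n_j$ be the number of orders that $\delta^*$ places in it. On $A$, the event $B$ is $\{n_1\ge K\}$.

*Step 1: a family of competitors.* Fix $\mathbf e=(e_j)_{j\ge1}\in\{0,1\}^{\mathbb N}$ with $e_1=0$. The strategy $\delta_{\mathbf e}$ equals $\delta^*$ before time $t$, and at all times outside $A$. On $A$, from time $t$ on, each order of $\delta^*$ enters a queue at the time when $\delta^*$ places it. Then $\delta_{\mathbf e}$ obeys the following rules.

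* In a round with $e_j=0$, it places no order.
* In a round with $e_j=1$, it inspects the queue at the $w$ times $t+(j-1)h+i\Delta$, $0\le i<w$. If the queue is nonempty, it removes the oldest order and places it. If the queue is empty, it *merges*: it copies $\delta^*$ from then on.
* If it has not merged and the queue holds at least $K$ orders at the end of a round, it *quits*: it never orders again.

This strategy is adapted, and its orders are at least $\Delta$ apart. Let $J$ be the round in which it merges or quits, and put $\Lambda_{\mathbf e}=C(\delta^*)-C(\delta_{\mathbf e})$.

*Step 2: pathwise bounds on $A$.* The two controlled processes agree before $t+\Delta$. Since $\Psi>0$, an order that is placed later costs less.

Suppose that $\delta_{\mathbf e}$ merges at time $t'<t+Jh$. All orders of $\delta^*$ up to $t'$ have then been executed by both strategies. Because impulses are additive, the two processes agree from $t'$ on. Hence
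$$\Lambda_{\mathbf e}\le x-\gamma^{t'}\le x(1-e^{-\eta J}).$$

Suppose that $\delta_{\mathbf e}$ quits. It loses at most $x$ in running payoff. It never pays for $K$ orders that $\delta^*$ placed before $t+Jh$. Hence
$$\Lambda_{\mathbf e}\le x-Kcxe^{-\eta J}\le x(1-2e^{-\eta J}).$$

In both cases $\Lambda_{\mathbf e}\le x\eta J$. On $B$ the strategy quits with $J=1$, and $\Lambda_{\mathbf e}\le-x(1-2\eta)\le-0.8x$.

*Step 3: randomization.* Suppose that round $j\ge2$ is reached without merging or quitting. At most $K-1$ orders are left from earlier rounds.

* If $n_j\ge K$ and $e_j=0$, the strategy quits in this round.
* If $n_j<K$ and $e_j=1$, at most $2K-2<w$ orders are available for $w$ inspections, so it merges in this round.

Therefore $J\le\min\{j\ge2:e_j=1_{\{n_j<K\}}\}$.

Now let $e_2,e_3,\dots$ be independent fair bits, and write $\mathbf E$ for the average over them. The numbers $n_j$ do not depend on $\mathbf e$. So, for each outcome in $A$, the last minimum equals $j$ with probability $2^{1-j}$. With $s=\lambda x$ we obtain
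$$\mathbf E\,e^{\lambda\Lambda_{\mathbf e}}\le\sum_{j\ge2}2^{1-j}e^{s\eta j}=\frac{e^{2s\eta}}{2-e^{s\eta}}\le1+4s\eta\le1+\frac{0.4s}{1+s}.$$
The second inequality holds because the sum is convex in $s\eta\in[0,0.1]$, equals $1$ at $0$, and is less than $1.4$ at $0.1$. On $B$ we have the better bound
$$e^{\lambda\Lambda_{\mathbf e}}\le e^{-0.8s}\le1-\frac{0.8s}{1+s}.$$

Since $\Lambda_{\mathbf e}=0$ outside $A$, (4.3) gives $\mathbb E_{\mathbb Q}[e^{\lambda\Lambda_{\mathbf e}}\mid A]\ge1$ for every $\mathbf e$. Average over $\mathbf e$ and put $\pi=\mathbb Q(B\mid A)$. We get $0\le-0.8\pi+0.4(1-\pi)$, that is, $\pi\le1/3$. ∎

**Proposition 4.3.** *There is an integer $n\le110H$, depending only on $(a,c,\lambda,\varepsilon)$, such that for every model and every $u\in\mathcal U_\lambda$, some $\delta\in\mathcal A_n$ satisfies*
$$\mathbb E\,u(C(\delta))\ge\sup_{\delta'\in\mathcal A}\mathbb E\,u(C(\delta')-\varepsilon).\tag{4.4}$$

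*Proof.* Apply Proposition 4.1 to $v=u(\cdot-\varepsilon)\in\mathcal U_\lambda$. Let $\delta^*$ and $\mathbb Q$ be the resulting strategy and measure, and let $\delta$ keep the first $n$ orders of $\delta^*$. By (2.2),
$$u(C(\delta))\ge v\big(C(\delta^*)-(x_n-\varepsilon)\big).$$
By (4.2), it is therefore enough to choose $n$ so that
$$\mathbb E_{\mathbb Q}\,e^{\lambda x_n}\le e^{\lambda\varepsilon}.\tag{4.5}$$
Let $y$ be the largest number in $[0,1]$ with $50a(1+\lambda y)\le c$, and let $y=0$ if there is none.

*Case 1: $y<2\varepsilon$.* For $x\ge\varepsilon$ we have $50a(1+2\lambda x)>c$, so $f\ge1/(100a)$ on $[\varepsilon,1]$. Take $n=\lceil a^{-1}\log(1/\varepsilon)\rceil\le100H+1$. Then $x_n\le\varepsilon$, and (4.5) holds.

*Case 2: $y\ge2\varepsilon$.* Let $p_0=\lceil a^{-1}\log(1/y)\rceil$, so that $x_p\le y$ for $p\ge p_0$. Put $\phi(x)=xe^{\lambda x}$. We claim that
$$\mathbb E_{\mathbb Q}\,\phi(x_{p+K})\le e^{-1/20}\,\mathbb E_{\mathbb Q}\,\phi(x_p),\qquad p\ge p_0.\tag{4.6}$$

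On $\{\tau_p=\infty\}$ both variables vanish. On $\{\tau_p=t\}$, put $x=x_p\le y$ and
$$w=\Big\lfloor\frac1{10a(1+\lambda x)}\Big\rfloor.$$
The number inside the floor is at least $5/c\ge\max\{2K,10\}$. So $w\ge2K$, and $\eta=wa$ satisfies $1/11\le\eta(1+\lambda x)\le1/10$.

By Proposition 4.2, with conditional probability at least $2/3$ we have $x_{p+K}\le xe^{-\eta}$. On that event,
$$\frac{\phi(x_{p+K})}{\phi(x)}\le e^{-(1+\lambda x)(1-e^{-\eta})}\le e^{-0.95/11}\le e^{-1/12}.$$
The ratio is always at most $1$, and $\frac13+\frac23e^{-1/12}<e^{-1/20}$. Summing over $t$ proves (4.6).

Put $L=\lambda y+\log(y/\varepsilon)$ and $n=p_0+K\lceil20L\rceil$. Iterating (4.6) gives $\mathbb E_{\mathbb Q}\phi(x_n)\le\phi(y)e^{-L}=\varepsilon$. Since $e^{\lambda x}\le1+\lambda\phi(x)$, this implies (4.5).

It remains to bound $n$. On $(y,1]$ we have $f\ge1/(50a)$, so $p_0\le1+50\int_y^1f\,dx/x$. On $[\varepsilon,y]$ we have $f(x)=(1+\lambda x)/c$, so $\int_\varepsilon^yf\,dx/x\ge L/(2c)$. As $L\ge\log2$, we also have $K\lceil20L\rceil\le54L/c$. Hence $n\le108H+1\le110H$. ∎

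### 4.3. A model that requires many impulses

We now let demand arrive in batches. A batch is rare, but its probability exactly offsets its cost in the exponential utility.

**Proposition 4.4.** *Let $m,h,I$ be positive integers with $cm\le1/2$ and $h\ge2m\Delta$. Put $\eta=\theta h$ and $T=I\eta$. If $\lambda\eta e^{-T}\ge12$ and $n\le m(I/2-1)$, then*
$$\mathcal L_n(-\lambda)\ge\tfrac1{16}Te^{-T}.$$

*Proof.* For $0\le i<I$, put $t_i=ih$ and $\kappa_i=c\sum_{l=1}^m\gamma^{t_i+l\Delta}$. Let $B_i\in\{0,1\}$ be independent, with
$$\mathbb P(B_i=1)=e^{-\lambda\kappa_i}\,\mathbb P(B_i=0).$$
Consider the inventory model with demands at $t_i+\Delta,\dots,t_i+m\Delta$ for each $i$ such that $B_i=1$. The bit $B_i$ is revealed at time $t_i$.

Since $C(\delta^\circ)=1-\sum_iB_i\kappa_i$, all $2^I$ outcomes contribute equally to $\mathbb E\,e^{-\lambda C(\delta^\circ)}$. Bounding $\mathbb E\,e^{-\lambda C(\delta)}$ from below by a single term, we get, for every $\delta$ and every outcome $\omega$,
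$$\Gamma_{-\lambda}(\delta^\circ)-\Gamma_{-\lambda}(\delta)\ge C(\delta^\circ)(\omega)-C(\delta)(\omega)-\frac{I\log2}\lambda.\tag{4.7}$$
Let $S_k$ count the impulses of $\delta$ executed up to time $k$. The cost paid by $\delta$ is $c(1-\gamma)\sum_k\gamma^kS_k$, so
$$C(\delta^\circ)-C(\delta)=(1-\gamma)\sum_{k\ge0}\gamma^k\Big(1_{\{S_k<D_k\}}-c(D_k-S_k)\Big).\tag{4.8}$$

Fix $\delta\in\mathcal A_n$, and choose $\omega$ recursively. With $\beta_i=B_0+\dots+B_{i-1}$, set $B_i=1$ if and only if $\delta$ has placed at least $m\beta_i$ orders before $t_i$. This is well defined, because those orders depend only on $B_0,\dots,B_{i-1}$. The outcome has three properties.

(i) *At least $I/2$ bits are zero.* If $B_i=1$, then $m\beta_i\le n$. So at most $n/m+1\le I/2$ bits equal $1$.

(ii) *We have $D_k-S_k\le m$ for all $k$.* If $D_k>0$, let $i$ be the last index with $B_i=1$ and $t_i+\Delta\le k$. Then $D_k\le m(\beta_i+1)$ and $S_k\ge m\beta_i$.

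(iii) *If $B_i=0$, there is a backlog throughout $[t_{i-1}+m\Delta,t_i)$.* Here $i\ge1$, since $B_0=1$. On this interval $S_k<m\beta_i=D_k$.

By (ii), every bracket in (4.8) is nonnegative, and it is at least $1/2$ when there is a backlog. The intervals in (iii) are disjoint and have length at least $h/2$. On each of them,
$$(1-\gamma)\sum_k\gamma^k\ge\gamma^{t_i}(e^{\eta/2}-1)\ge\tfrac12\eta e^{-T}.$$
By (i), the right side of (4.8) is at least $Te^{-T}/8$. Finally,
$$\frac{I\log2}\lambda=\frac{T\log2}{\lambda\eta}\le\frac{\log2}{12}Te^{-T}\le\frac1{16}Te^{-T},$$
and (4.7) gives the claim. ∎

### 4.4. Bounded $\varepsilon$-optimal strategies

The two bounds match, which gives our main result.

**Theorem 4.5.** *Under (4.1),*
$$\frac H{2600}\le N(\varepsilon,\lambda)\le110\,H,\qquad H=\int_\varepsilon^1\min\Big\{\frac1{\theta\Delta},\frac{1+\lambda x}c\Big\}\frac{dx}x.$$
*The upper bound holds, in the sense of (4.4), for every $u\in\mathcal U_\lambda$. The lower bound holds already for one-dimensional inventory models with a single impulse size.*

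*Proof.* The upper bound is Proposition 4.3 with $u(z)=-e^{-\lambda z}$. For the lower bound, write $N=N(\varepsilon,\lambda)$ and note that $H\le H_1+H_2$, where
$$H_1=\frac{\log(1/\varepsilon)}{\max\{a,c\}},\qquad H_2=\int_\varepsilon^1\min\Big\{\frac1a,\frac{\lambda x}c\Big\}\frac{dx}x.$$

*The term $H_1$.* Apply Proposition 3.2(a) with $h=\max\{\Delta,\lceil\theta^{-1}\log(1/b)\rceil\}$. Then $\theta h\le a+1.4c$ and $bq\ge1/(2e)$. Since $\mathcal L_N(-\lambda)\le\varepsilon$,
$$2.4\max\{a,c\}\,N\ge\log\frac1{2e\varepsilon}\ge\frac12\log\frac1\varepsilon.$$
Thus $H_1\le5N$.

*The term $H_2$.* Put $\eta_*=\max\{a/c,\,36/\lambda\}$. As $36/(c\eta_*)=\min\{36/a,\lambda/c\}$, we have
$$H_2\le\frac{36}{c\eta_*}\int_\varepsilon^1\min\Big\{1,\frac{\lambda\eta_*x}{36}\Big\}\frac{dx}x\le\frac{36}{c\eta_*}\min\Big\{\log\frac1\varepsilon,\ \log\frac{\lambda\eta_*}{12}\Big\}.\tag{4.9}$$
If $\eta_*>1/12$, then $c\eta_*\ge\max\{a,c\}/12$, and $H_2\le432H_1\le2160N$.

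Suppose that $\eta_*\le1/12$. Put
$$T_*=\min\Big\{\log\frac1{20\varepsilon},\ \log\frac{\lambda\eta_*}{12}\Big\}\ge1.$$
For $\varepsilon\le1/55$ we have $\log(1/\varepsilon)\le4\log(1/(20\varepsilon))$. So (4.9) gives $H_2\le144\,T_*/(c\eta_*)$.

In Proposition 4.4, take
$$m=\Big\lfloor\frac1{2c}\Big\rfloor\ge\frac1{4c},\qquad h=\Big\lceil\frac{\eta_*}\theta\Big\rceil\ge\frac\Delta c\ge2m\Delta,\qquad I=\Big\lfloor\frac{T_*}{\theta h}\Big\rfloor.$$
Since $\theta\le a\le\eta_*/2$, we have $\eta_*\le\eta\le\frac32\eta_*\le\frac18$. It follows that $I\ge8$ and $\frac78\le T\le T_*$. Hence $\lambda\eta e^{-T}\ge12$ and $Te^{-T}/16\ge\frac{35}{32}\varepsilon>\varepsilon$. The proposition yields
$$N>m\Big(\frac I2-1\Big)\ge\frac1{4c}\cdot\frac{3I}8\ge\frac3{32c}\cdot\frac89\cdot\frac{2T_*}{3\eta_*}=\frac{T_*}{18c\eta_*}.$$
Thus $H_2\le2592N$, and in both cases $H\le2600N$. ∎

**Remark 4.6.** Within a factor of $2$, $H$ equals
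$$\frac{\log(1/\varepsilon)}{a+c}+\frac1a\log\frac{c+a\lambda}{c+a\lambda\varepsilon}.$$
For every delay, $H\le(\lambda+\log(1/\varepsilon))/c$, and this is the order of $H$ when $a\le c$ and $\lambda\le c/a$. When $\lambda\ge c/(a\varepsilon)$, we have $H=a^{-1}\log(1/\varepsilon)$.

## 5. Impulses that cannot be made up

We now enlarge the class of models. The running payoff at time $k$ may be any $\mathcal F_k$-measurable function, with values in $[0,1-\gamma]$, of the dates and sizes of the impulses executed up to time $k$. An example is a machine that is ruined unless it is repaired on time. Let $\overline{\mathcal L}_n$ and $\overline N$ be the worst-case quantities for this class.

Inequality (2.2) remains true, but a postponed order no longer restores the payoff. For $0<c<1$, put
$$r(s)=\frac{e^s-e^{cs}}{e^s-1},\qquad s>0.$$
This function increases from $b$ to $1$. Indeed, the logarithmic derivative of $1-r(s)$ is $(\psi(cs)-\psi(s))/s$, where $\psi(s)=s/(1-e^{-s})$ is increasing.

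**Theorem 5.1.** *Let $0<c<1$ and $\lambda>0$. If $q\le b$, then $\overline{\mathcal L}_n(-\lambda)=bq^{n+1}$. If $q\ge b$, then*
$$1-\exp\big(-\lambda\overline{\mathcal L}_n(-\lambda)\big)=(1-e^{-\lambda q})\prod_{j=1}^{n+1}r(\lambda q^j).\tag{5.1}$$

*Proof.* The first statement follows from (2.2) and Theorem 3.3(b). Assume $q\ge b$, and denote the right side of (5.1) by $P$.

*Upper bound.* Fix $\delta$. For $0\le k\le n$, put
$$r_k=r(\lambda q^{k+1}),\qquad R_k=\prod_{p=k}^nr_p,\qquad z_k=\exp\Big(-\lambda c\sum_{p=k}^nx_p\Big),\qquad y_k=e^{\lambda x_k}z_k,$$
and $R_{n+1}=z_{n+1}=1$. By (2.2), $e^{\lambda(C(\delta)-C(\delta^k))}\le y_k$. Since $r$ increases and $x_k\le q^{k+1}$,
$$y_k-z_{k+1}=(e^{\lambda x_k}-e^{c\lambda x_k})z_k\le r_k(y_k-z_k).$$
Multiplying by $R_{k+1}$ and rearranging gives
$$(R_{k+1}-R_k)y_k\le R_{k+1}z_{k+1}-R_kz_k.$$
We sum over $k$ and use $z_0\ge e^{-\lambda q}y_0$ to obtain
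$$R_0e^{-\lambda q}y_0+\sum_{k=0}^n(R_{k+1}-R_k)y_k\le1.$$
The coefficients are deterministic and nonnegative, and their sum is $1-P$. Multiply by $e^{-\lambda C(\delta)}$ and take expectations. Then some $k\le n$ satisfies
$$(1-P)\,\mathbb E\,e^{-\lambda C(\delta^k)}\le\mathbb E\,e^{-\lambda C(\delta)},$$
which proves the inequality $\le$ in (5.1).

*Lower bound.* Put $s_j=\lambda q^j$. A machine fails at the times $\Delta,2\Delta,\dots,V\Delta$, where $V\in\{1,\dots,n+1\}$ and
$$\pi_j=\mathbb P(V\ge j+1\mid V\ge j)=\frac{e^{bs_j}-1}{e^{s_{j+1}}-1},\qquad1\le j\le n.$$
These numbers lie in $(0,1]$ because $b\le q$. Set $\pi_{n+1}=0$.

Failures are announced $\Delta$ steps ahead, that is, $\mathcal F_k=\sigma(V\wedge(\lfloor k/\Delta\rfloor+1))$. There is a single impulse, of cost $c$. The running payoff is $1-\gamma$ until the first failure date at which no impulse is executed, and it is $0$ from that date on.

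Let $\delta_{(k)}$ repair the first $V\wedge k$ failures and do nothing else. The event $\{V\ge j\}$ is an atom of $\mathcal F_{(j-1)\Delta}$. So any strategy either repairs the $j$th failure on all of this event or on none of it. Considering the first failure that it does not repair, we see that every $\delta\in\mathcal A_n$ satisfies $C(\delta)\le C(\delta_{(k)})$ for some $k\le n$.

Put $\Phi_k=\mathbb E\,e^{\lambda(1-C(\delta_{(k)}))}$. Since
$$1-C(\delta_{(k)})=c\sum_{j\le V\wedge k}q^j+q^{k+1}1_{\{V>k\}},$$
we have $\Phi_0=e^{s_1}$ and
$$\Phi_{k-1}-\Phi_k=\Big(\prod_{j<k}\pi_je^{cs_j}\Big)\Big(e^{s_k}-e^{cs_k}\big(1+\pi_k(e^{s_{k+1}}-1)\big)\Big).$$
For $k\le n$ the right side vanishes, by the choice of $\pi_k$. For $k=n+1$ it equals $(e^{s_1}-1)\prod_{j=1}^{n+1}r(s_j)$. Hence $\Phi_0=\dots=\Phi_n$ and $\Phi_{n+1}=(1-P)\Phi_0$, which proves the inequality $\ge$. ∎

**Corollary 5.2.** *Fix $0<c<1$ and $0<\varepsilon<1-c$. For each $\lambda>0$ and all sufficiently small $\theta\Delta$,*
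$$\overline N(\varepsilon,\lambda)=\lceil\nu(\lambda)\rceil-1,\qquad\nu(\lambda)=\frac{\log\big((1-e^{-\lambda})/(1-e^{-\lambda\varepsilon})\big)}{\log(1/r(\lambda))}.$$
*Moreover, $\nu(\lambda)\sim e^{\lambda(1-c-\varepsilon)}$ as $\lambda\to\infty$.*

*Proof.* As $q\uparrow1$, the right side of (5.1) increases to $(1-e^{-\lambda})r(\lambda)^{n+1}$. This limit is at most $1-e^{-\lambda\varepsilon}$ exactly when $n+1\ge\nu(\lambda)$, which gives the formula. As $\lambda\to\infty$, the numerator of $\nu$ is equivalent to $e^{-\lambda\varepsilon}$ and the denominator to $e^{-\lambda(1-c)}$. ∎

By contrast, under (4.1) every additive model needs at most $110(\lambda+\log(1/\varepsilon))/c$ impulses, however small $\theta\Delta$ is.

## Conclusion

We determined the worst-case size of bounded $\varepsilon$-optimal strategies in discrete time impulse control with delay. The answer is exact for a risk-neutral controller. For a risk-averse controller it is sharp up to universal constants in the range (4.1). When the delay is short, risk aversion costs linearly many impulses if orders can be replayed, and exponentially many if they cannot. The constants in Theorem 4.5 are not optimized, and the models in the lower bounds depend on the parameters. Finding the exact constant in the linear regime, and treating random delays, remain open.
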